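\documentclass[a4paper,12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bv}{\boldsymbol{\vartheta}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\tht}{\tilde{\boldsymbol{\theta}}}
\newcommand{\thh}{\widehat{\boldsymbol{\theta}}}
\newcommand{\thb}{\bar{\boldsymbol{\theta}}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Pt}{\Pr\nolimits_{\bt}}
\newcommand{\Ps}{\Pr\nolimits_{\ast}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Justifying Likelihood Ratio Prediction Intervals\\
Using a Sandwich Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\bf
Decisions that depend on a future measurement, such as the lifetime of the
next unit put into service, call for prediction intervals with trustworthy
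coverage. Tian, Nordman, and Meeker obtain such intervals from a likelihood
ratio (LR) statistic. Their main theorem identifies the limit distribution of
this statistic and shows that the parametric bootstrap estimates its
distribution consistently. We give a short proof of both assertions. For every
sample size, the LR statistic lies between two plug-in values of one fixed
function of the future observation and the parameter. The theorem then follows
from the continuity of that function, with no likelihood expansion. One
argument covers scalar and vector parameters as well as original and bootstrap
samples. It uses only part of the original assumptions and needs no
derivatives or moments.
\end{quote}

\section{Introduction}

\subsection{Background}

Let the data $\bX_n=(X_1,\dots,X_n)$ and the predictand $Y$ be independent
real random variables with a common density $f(\cdot;\bt)$, where
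$\bt\in\Theta\subset\mathbb{R}^k$. We write $\Pt$ for probability under $\bt$
and $\Pr$ for probability under the true value $\bt_0$. A prediction region
$\mathcal{P}_{1-\alpha}(\bX_n)$ is called asymptotically correct when
$\Pr[Y\in\mathcal{P}_{1-\alpha}(\bX_n)]\to1-\alpha$ as $n\to\infty$.

\citet{tnm2021}, abbreviated TNM below, construct a region by inverting an LR
test of whether $Y$ has the same parameter as the data. Because there is only
one predictand, the log-LR statistic need not have a chi-square limit. The
general justification of their method is their Theorem~2, which finds the
limit and proves bootstrap consistency. That theorem is the subject of this
paper.

\subsection{Related Literature}

Prediction by test inversion goes back to \citet{cox1975}, and
\citet{nelson2000} used an LR test to predict a failure count.
\citet{beran1990} developed bootstrap calibration of prediction regions; see
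\citet{tnm2022} for a survey. The only earlier proof of TNM's theorem known to
us is the one in Section~A.2 of their supplement.

The tools used here are old. Bounding the difference of two maxima by
evaluating each objective at the maximizer of the other is the usual first
step toward envelope theorems \citep{danskin1966,milgrom2002}. Comparing the
fits obtained before and after adding one observation is also standard in
sequential prediction \citep{kalai2005,kotlowski2011}. The large-sample link
between a likelihood maximized with a new observation included and the density
of that observation appears in work on predictive densities
\citep{lejeune1982} and outlier tests \citep{wang1997}. For the bootstrap, we
follow the common practice of studying the sampling distribution at parameters
near the truth (cf.~\citealt{beran1990}), and we use the argument of
\citet{scheffe1947} that convergent densities converge in total variation. Our
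contribution is to show that these elementary devices suffice for the whole of
TNM's theorem.

\subsection{Motivations}

The original proof shows that one additional observation moves the maximum
likelihood (ML) estimator by $O_p(1/n)$ and substitutes this rate into a
quadratic expansion. The analysis is then repeated for bootstrap samples, and
vector parameters require another expansion. Yet neither the score nor the
Fisher information appears in the conclusion. Moreover, the conclusion holds
for the uniform distribution, where these expansions are unavailable. Both
facts suggest that a proof should be possible without differentiation.

\subsection{Overview}

Section~\ref{sec:method} recalls the prediction method.
Section~\ref{sec:exact} states a finite-sample inequality for the LR
statistic, and Section~\ref{sec:general} states the asymptotic theorem with
its consequences and two examples. Section~\ref{sec:compare} checks that our
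conditions follow from those of TNM and compares the two arguments.
Section~\ref{sec:conclusion} has closing comments. All proofs are in
Section~\ref{sec:proofs}; the complete proof of the main theorem consists of
Sections~\ref{sec:proof1} and~\ref{sec:proof2}.

\section{The Prediction Method}\label{sec:method}

\subsection{The LR Statistic}

Write $\bt=(\phi,\bv)$, where $\phi$ is real and $\bv$ is absent if $k=1$. In
the reduced model, $\bX_n$ and $Y$ share the parameter $\bt$. In the full
model, $Y$ has its own value $\phi_y$ of the first component. Put
\[
\Ln(\bt)\equiv\prod_{i=1}^nf(X_i;\bt),\qquad
g(y;\bt)\equiv\sup_{\phi_y:\,(\phi_y,\bv)\in\Theta}f(y;\phi_y,\bv),
\]
so that $f\le g$. Maximizing first over $\phi_y$ in the full model expresses
TNM's statistic as
\begin{equation}\label{eq:lr}
\Lambda_n(\bX_n,Y)=
\frac{\sup_{\bt}\Ln(\bt)f(Y;\bt)}{\sup_{\bt}\Ln(\bt)g(Y;\bt)},
\qquad W_n\equiv-2\log\Lambda_n(\bX_n,Y).
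\end{equation}
Let $\thh_n$ and $\thb_n$ be the maximizers in the numerator and the
denominator, respectively, and let $\tht_n$ maximize $\Ln$. Thus $\thh_n$ is
just $\tht_{n+1}$ computed from the sample $(X_1,\dots,X_n,Y)$. When $k=1$,
the function $g$ is free of $\bt$ and $\thb_n=\tht_n$.

As in TNM, the ML estimators are supposed to exist under both models, and
estimators and suprema over parameters are taken to be measurable. The two
maxima in (\ref{eq:lr}) are then finite. They are also positive almost surely,
because the likelihood is positive at the parameter generating the sample.
(Existence with probability tending to one is enough, if a nonexistent
estimator is counted as lying outside every ball.)

\subsection{Bootstrap Calibration}

Given the data, draw $X_1^\ast,\dots,X_n^\ast,Y^\ast$ independently from
$f(\cdot;\tht_n)$, and compute $W_n^\ast$, $\thh_n^\ast$, and $\thb_n^\ast$
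from these draws. The bootstrap probability $\Ps$ is therefore $\Pt$ evaluated
at $\bt=\tht_n$. For $0<\alpha<1$, the prediction region is
\begin{equation}\label{eq:region}
\mathcal{P}_{1-\alpha}(\bX_n)=
\{y:-2\log\Lambda_n(\bX_n,y)\le\lambda^\ast_{1-\alpha}\},
\end{equation}
where $\lambda^\ast_{1-\alpha}\equiv
\inf\{\lambda:\Ps(W_n^\ast\le\lambda)\ge1-\alpha\}$.

\section{An Exact Result}\label{sec:exact}

If $\bt$ were known, the log-LR statistic at $Y=y$ would be
\[
q(y;\bt)\equiv-2\log\frac{f(y;\bt)}{g(y;\bt)}\in[0,\infty],
\]
where we set $q=\infty$ if $f=0$ or $g=\infty$. An example indicates how $W_n$
is related to plug-in values of $q$.

\medskip
\noindent\textbf{Normal Distribution}: With unknown mean $\mu$ and known
$\sigma$, we have $q(y;\mu)=(y-\mu)^2/\sigma^2$. Writing
$D=(Y-\bar X_n)^2/\sigma^2$, direct calculation gives
\[
q(Y;\widehat\mu_n)=\Big(\frac{n}{n+1}\Big)^2D,\qquad
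W_n=\frac{n}{n+1}D,\qquad q(Y;\bar\mu_n)=D.
\]
So $W_n$ lies between the values of $q$ at the reduced-model and full-model
estimates. This ordering holds in every model.

\begin{theorem}\label{thm:sandwich}
Whenever the two suprema in (\ref{eq:lr}) are attained, positive, and finite,
\[
q(Y;\thh_n)\le W_n\le q(Y;\thb_n).
\]
\end{theorem}

\section{General Results}\label{sec:general}

Write $q_0(y)\equiv q(y;\bt_0)$. We use the following conditions, all of which
are implied by the assumptions of TNM (see Section~\ref{sec:conditions}).
\begin{enumerate}
\item[(C1)] $\tht_n\pto\bt_0$ and $\thb_n\pto\bt_0$.
\item[(C2)] For almost every $y$ with $f(y;\bt_0)>0$, the functions
$f(y;\cdot)$ and $g(y;\cdot)$ are finite and continuous at $\bt_0$.
\item[(C3)] The cdf $G(\lambda)\equiv\Pr[q_0(Y)\le\lambda]$ is continuous.
\item[(C4)] For every $\delta>0$,
$\Ps\big(\|\thh_n^\ast-\tht_n\|+\|\thb_n^\ast-\tht_n\|>\delta\big)\pto0$.
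\end{enumerate}
The next result contains Theorem~2 of TNM.

\begin{theorem}\label{thm:main}
Let the parameter have any dimension $k\ge1$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Under (C1) and (C2),
\[
W_n\longrightarrow q_0(Y)=
-2\log\left[\frac{f(Y;\bt_0)}{\sup_{\phi_y}f(Y;\phi_y,\bv_0)}\right]
\]
in probability, and hence in distribution.
\item[(ii)] Under (C1)--(C4),
\[
\sup_{\lambda\in\mathbb{R}}
\big|\Ps(W_n^\ast\le\lambda)-\Pr(W_n\le\lambda)\big|\pto0.
\]
\end{enumerate}
\end{theorem}

The proof also yields correct limiting coverage, even conditionally on the
data.

\begin{corollary}\label{cor:coverage}
Under (C1)--(C4), the region (\ref{eq:region}) satisfies
$\Pr[Y\in\mathcal{P}_{1-\alpha}(\bX_n)\mid\bX_n]\pto1-\alpha$ and is
asymptotically correct.
\end{corollary}

For one-sided bounds, TNM attach a sign to $W_n$, and their Remark~2 extends
the theorem to the signed statistic. We give this extension with the shape
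assumptions made explicit. Call a function unimodal about $m$ if it is
nondecreasing on $(-\infty,m]$ and nonincreasing on $[m,\infty)$. Let $U_n$ be
the event that $\Lambda_n(\bX_n,\cdot)$ is unimodal about a point
$y_0=y_0(\bX_n)$. Suppose that the limiting ratio $\exp(-q_0/2)$ is unimodal
about $m_0$, and put
\[
\zeta_n\equiv(-1)^{\mathrm{I}(Y\le y_0)}W_n,\qquad
\zeta_0(y)\equiv(-1)^{\mathrm{I}(y\le m_0)}q_0(y).
\]

\begin{corollary}\label{cor:signed}
In this setting, (C1)--(C3) and $\Pr(U_n)\to1$ imply $\zeta_n\pto\zeta_0(Y)$.
If also (C4) holds and $\Ps(U_n^\ast)\pto1$, then
$\sup_\lambda|\Ps(\zeta_n^\ast\le\lambda)-\Pr(\zeta_n\le\lambda)|\pto0$.
\end{corollary}

We now verify (C1)--(C4) for the two distributions with which TNM illustrate
their theorem.

\medskip
\noindent\textbf{Uniform Distribution}: For $\mathrm{Unif}(0,\theta)$, we have
$g(y;\theta)=1/y$ for $y>0$, and $\tilde\theta_n=\bar\theta_n$ is the sample
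maximum $X_{(n)}$. Hence (C1) holds, and (C2) holds at each
$y\in(0,\theta_0)$. The limit $q_0(Y)=-2\log(Y/\theta_0)$ is $\chi^2_2$, which
gives (C3). Condition (C4) follows from
$X^\ast_{(n)}\le\widehat\theta_n^\ast\le\tilde\theta_n\le\theta_0$ and
\[
\Ps\big(\tilde\theta_n-X_{(n)}^\ast>\delta\big)\le(1-\delta/\theta_0)^n,
\qquad0<\delta<\theta_0.
\]
The score here equals $-1/\theta_0$ almost surely, so the mean-zero score
condition in TNM's supplement fails. They confirm this limit by a separate
calculation; under (C1)--(C4) it is a case of the theorem.

\medskip
\noindent\textbf{Gamma Distribution}: Take shape $\kappa$ and scale $\beta$,
and let the scale vary in the full model. Then
$g(y;\bt)=\kappa^\kappa e^{-\kappa}/[y\Gamma(\kappa)]$, so (C2) holds, and
\[
q_0(Y)=2(Z-\kappa_0)-2\kappa_0\log(Z/\kappa_0),\qquad Z\equiv Y/\beta_0.
\]
(The corresponding display in TNM omits the constant $2\kappa_0\log\kappa_0$.)
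This function of $Z$ takes each value at most twice, which gives (C3). With
$S_n\equiv\log\bar X_n-n^{-1}\sum_i\log X_i$ and $\psi$ the digamma function,
the shape estimates solve
\[
\log\tilde\kappa_n-\psi(\tilde\kappa_n)=S_n,\qquad
\log\bar\kappa_n-\psi(\bar\kappa_n)=\frac{n}{n+1}S_n,
\]
and each scale estimate is $\bar X_n$ divided by the shape estimate. The
variables $X_1$ and $\log X_1$ have means $\kappa\beta$ and
$\psi(\kappa)+\log\beta$ and locally bounded variances. Also,
$\log\kappa-\psi(\kappa)$ is a continuous decreasing bijection of
$(0,\infty)$. By Chebyshev's inequality, all three estimators therefore tend
to $\bt_0$ in probability under any parameter sequence tending to $\bt_0$.
This gives (C1) and (C4).

\section{Comparison with the Original Proof}\label{sec:compare}

\subsection{The Regularity Conditions}\label{sec:conditions}

TNM list conditions (a)--(i) for a scalar parameter in Section~A.2 of their
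supplement. Remark~1 of that section adds conditions for a vector parameter.
These imply (C1)--(C4) as follows.
\begin{itemize}
\item Their (a) is consistency of $\tht_n$. Consistency of $\thb_n$ is the
same statement if $k=1$ and is one of their additions if $k>1$. This is (C1).
\item Their (b) makes $\log f(y;\cdot)$ twice continuously differentiable near
$\bt_0$, and their (e) makes $g(Y;\bt_0)$ finite. The function $g(y;\cdot)$ is
constant if $k=1$, and they assume it is continuously differentiable near
$\bt_0$ if $k>1$. This gives (C2).
\item Their (e) also requires $f(Y;\bt_0)/g(Y;\bt_0)$ to be positive and
continuously distributed, which is (C3).
\item Their (i), with its vector addition, says that the bootstrap laws of
$\|\thh_n^\ast-\tht_n\|$ and $\|\thb_n^\ast-\tht_n\|$ converge weakly, in
probability, to the point mass at zero. This is (C4).
\end{itemize}
We make no use of differentiability itself, of the information identities (c),
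or of the second-derivative moment conditions (d) and (f). We also dispense
with the condition (g) on discontinuities in the observation, the weak
convergence condition (h), and the moment bound on $\partial g/\partial\bv$.

\subsection{The Arguments}

Two observations account for the shorter proof. First, the data likelihood
$\Ln$ cancels exactly in the proof of Theorem~\ref{thm:sandwich}. No sum of
$n$ terms remains to be approximated. This removes the Taylor expansions, the
$O_p(1/n)$ rate, the truncation argument for the bootstrap Hessian, and the
separate treatment of nuisance parameters. Second, once the estimators are
near $\bt_0$, the error is bounded by a function of the single observation
$Y$. The law of one observation is continuous at $\bt_0$ in total variation,
so the same bound serves for the bootstrap.

\section{Concluding Remarks}\label{sec:conclusion}

The large-sample validity of LR prediction regions rests on consistency of the
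estimators, continuity of $f$ and $g$ in the parameter, and continuity of the
limit distribution. As in TNM, consistency of the original and bootstrap
estimators is a hypothesis to be checked in each model.

Two matters lie outside this paper. (a) We obtain no rate for the coverage
error, and smoothness assumptions may well be needed for sharp rates. (b) TNM
also give a Wilks-type theorem in which the number of future observations
grows. That is a different limit, and we have not reconsidered it.

\appendix
\section{Proofs of the Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sandwich}}\label{sec:proof1}

\begin{proof}
Evaluating the numerator of (\ref{eq:lr}) at $\thb_n$ can only decrease the
ratio, and evaluating the denominator at $\thh_n$ can only increase it. Thus
\[
\frac{\Ln(\thb_n)f(Y;\thb_n)}{\Ln(\thb_n)g(Y;\thb_n)}
\le\Lambda_n(\bX_n,Y)\le
\frac{\Ln(\thh_n)f(Y;\thh_n)}{\Ln(\thh_n)g(Y;\thh_n)}.
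\]
Because $f\le g$, both denominators lie between the two maxima in
(\ref{eq:lr}), so they are positive and finite. Cancel $\Ln$ and apply
$-2\log$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof2}

\begin{proof}
We derive bounds that hold for every $\bt$, and then take $\bt=\bt_0$ for the
original sample and $\bt=\tht_n$ for the bootstrap. Let
$B_\delta\equiv\{\bt\in\Theta:\|\bt-\bt_0\|\le\delta\}$ and define
\[
v(\bt)\equiv\int[f(y;\bt_0)-f(y;\bt)]^+\,dy,\qquad
w_\delta(y)\equiv\sup_{\bt\in B_\delta}|q(y;\bt)-q_0(y)|,
\]
with $w_\delta(y)=\infty$ if $q_0(y)=\infty$.\footnote{Measurability of
$w_\delta$ adds nothing to TNM's assumptions. Under those assumptions
$q(y;\cdot)$ is continuous near $\bt_0$, so for small $\delta$ the supremum
can be taken over a countable dense subset of $B_\delta$.}
The quantity $v(\bt)$ is the total variation distance, so
$|\Pt(Y\in A)-\Pr(Y\in A)|\le v(\bt)$ for every measurable set $A$. Its
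integrand is at most $f(y;\bt_0)$, so (C2) and dominated convergence give
$v(\bt)\to0$ as $\bt\to\bt_0$. Condition (C2) also shows that, almost surely
under $\Pr$, $q_0(Y)$ is finite and $w_\delta(Y)\to0$ as $\delta\to0$.

If $\thh_n$ and $\thb_n$ both lie in $B_\delta$, Theorem~\ref{thm:sandwich}
gives $|W_n-q_0(Y)|\le w_\delta(Y)$. Hence, for all $\bt$ and all
$\epsilon,\delta>0$,
\begin{equation}\label{eq:key}
\begin{split}
a_n(\bt,\epsilon)&\equiv\Pt\big[|W_n-q_0(Y)|>\epsilon\big]\\
&\le\Pt\big(\thh_n\notin B_\delta\text{ or }\thb_n\notin B_\delta\big)
+v(\bt)+\Pr[w_\delta(Y)>\epsilon].
\end{split}
\end{equation}
At $\bt=\bt_0$, the first term tends to zero by (C1), because $\thh_n$ is
distributed as $\tht_{n+1}$, and the second term is zero. Letting $n\to\infty$
and then $\delta\to0$ gives $a_n(\bt_0,\epsilon)\to0$, which proves (i).

At $\bt=\tht_n$, the first term in (\ref{eq:key}) is
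$\Ps(\thh_n^\ast\notin B_\delta\text{ or }\thb_n^\ast\notin B_\delta)$. When
$\tht_n\in B_{\delta/2}$, this is at most the probability in (C4) with
$\delta/2$ in place of $\delta$. So the first term tends to zero in
probability by (C1) and (C4), and $v(\tht_n)\pto0$ by (C1). Since $\delta$ is
arbitrary, $a_n(\tht_n,\epsilon)\pto0$.

It remains to pass to distribution functions. By (C3), $G$ is uniformly
continuous, so
$\omega(\epsilon)\equiv\sup_\lambda[G(\lambda+\epsilon)-G(\lambda)]\to0$ as
$\epsilon\to0$. On the event $|W_n-q_0(Y)|\le\epsilon$,
\begin{equation}\label{eq:implications}
q_0(Y)\le\lambda-\epsilon\ \Longrightarrow\ W_n\le\lambda
\ \Longrightarrow\ q_0(Y)\le\lambda+\epsilon.
\end{equation}
The $\Pt$-probabilities of the two outer events are within $v(\bt)$ of
$G(\lambda-\epsilon)$ and $G(\lambda+\epsilon)$, respectively. Therefore
\begin{equation}\label{eq:cdf}
K_n(\bt)\equiv\sup_\lambda|\Pt(W_n\le\lambda)-G(\lambda)|
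\le a_n(\bt,\epsilon)+v(\bt)+\omega(\epsilon).
\end{equation}
Letting $n\to\infty$ and then $\epsilon\to0$ gives $K_n(\bt_0)\to0$ and
$K_n(\tht_n)\pto0$. The supremum in (ii) is at most $K_n(\bt_0)+K_n(\tht_n)$,
which completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:coverage}}

\begin{proof}
The bootstrap cdf is at least $1-\alpha$ at $\lambda^\ast_{1-\alpha}$ and is
less than $1-\alpha$ to the left of that point. Since $G$ is continuous,
$|G(\lambda^\ast_{1-\alpha})-(1-\alpha)|\le K_n(\tht_n)$. Apply
(\ref{eq:implications}) with $\lambda=\lambda^\ast_{1-\alpha}$ and condition
on $\bX_n$, which is independent of $Y$. This gives
\[
\big|\Pr(W_n\le\lambda^\ast_{1-\alpha}\mid\bX_n)-(1-\alpha)\big|
\le\Pr\big[|W_n-q_0(Y)|>\epsilon\mid\bX_n\big]+\omega(\epsilon)+K_n(\tht_n).
\]
The first term on the right has mean $a_n(\bt_0,\epsilon)\to0$. Letting
$n\to\infty$ and then $\epsilon\to0$ proves the conditional statement, and
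bounded convergence gives the unconditional one.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:signed}}

\begin{proof}
On $U_n$, let $J_n$ be the closed interval with endpoints $y_0$ and $m_0$;
otherwise let $J_n$ be empty. The signs attached to $W_n$ and $q_0(Y)$ agree
on $U_n$ unless $Y\in J_n$, so
\begin{equation}\label{eq:signed}
\Pt\big[|\zeta_n-\zeta_0(Y)|>\epsilon\big]
\le a_n(\bt,\epsilon)+\Pt(U_n^c)+\Pt(Y\in J_n).
\end{equation}
On $J_n$, the functions $-2\log\Lambda_n(\bX_n,\cdot)$ and $q_0$ are monotone
in opposite directions. If they are within $\epsilon$ of each other at two
points $y,y'\in J_n$, it follows that $|q_0(y)-q_0(y')|\le2\epsilon$. Let $Y'$
be a further independent observation. Given $Y'$ with $q_0(Y')$ finite, the
$\Pt$-probability that $|q_0(Y)-q_0(Y')|\le2\epsilon$ is at most
$v(\bt)+\omega(4\epsilon)$. Jensen's inequality, applied to
$\Pt(Y\in J_n\mid\bX_n)$, now yields
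\[
[\Pt(Y\in J_n)]^2\le\Pt(Y\in J_n,\,Y'\in J_n)
\le2a_n(\bt,\epsilon)+v(\bt)+\omega(4\epsilon).
\]
This holds for every $\epsilon>0$. Hence the right side of (\ref{eq:signed})
tends to zero at $\bt=\bt_0$, which is the first assertion. Under the
additional assumptions, it also tends to zero in probability at $\bt=\tht_n$.
The variable $\zeta_0(Y)$ has no atoms, because $|\zeta_0(Y)|=q_0(Y)$ has
none. The second assertion therefore follows from (\ref{eq:implications}) and
(\ref{eq:cdf}) with $(\zeta_n,\zeta_0)$ in place of $(W_n,q_0)$.
\end{proof}

\end{document}
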